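# EXACTLY PERIODIC OPTIMAL CONTROLS FOR A NONCONVEX ELLIPTIC PROBLEM WITH NEUMANN BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $\int_\Omega(Ay^2+Byu+Cu^2)\,dx$, where $A>0$, $B<0$, $C\le0$, subject to $-\Delta y=f(y)+u$ and $|u|\le1$. Suppose that $\partial_\nu y=0$, and that either $f=0$, or $f$ is smooth and odd, $f'\le-r<0$, and $A/|B|$ is large. We prove that, in every dimension, no control on a box or a smooth convex domain has a smaller mean cost than one pattern of parallel, equally spaced bang-bang stripes. Only these stripes give equality. This determines all optimal controls on boxes having a side that is a multiple of the stripe width. It also yields a sharp, dimension-free Landau–Kolmogorov inequality. On an arbitrary smooth domain, with a monotone nonlinear Neumann condition and nonlinearities vanishing at zero, we find the asymptotics of the optimal value as $A\to\infty$, and show that almost optimal controls are asymptotically striped near most points.

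*2020 Mathematics Subject Classification.* Primary: 49K20, 49J30; Secondary: 35B36, 26D10.

*Key words and phrases.* Optimal control, semilinear elliptic equation, Neumann boundary condition, bang-bang control, periodic pattern, calibration.

## 1. Introduction

For a control problem without convexity, one wants to know whether an optimal control exists and what it looks like. Lou [8], [9] studied the first question for linear elliptic equations by means of relaxed controls. Luan [10], [11] treated semilinear equations. In [11] the boundary condition is of nonlinear Neumann type and the cost is $\int_\Omega(Ay^2+Byu+Cu^2)\,dx$ with $C<0$. Existence is proved there for controls of one sign, under inequalities between $A$, $B$ and the extreme states. Those results do not describe the set on which the control switches. For related problems, bang-bang and fragmentation properties were obtained in [12], and regularity of the switching set in [5].

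This paper concerns the second question, for controls of both signs and $A>0>B$. The term $Byu$ then rewards large regions of constant control, while $Ay^2$ penalizes them. The equation and the cost prefer no direction. We show that, under the assumptions of Section 2, the best pattern nevertheless consists of exactly flat and exactly periodic stripes. There are three main differences from [11].

(i) For homogeneous Neumann conditions on boxes that fit the stripes, we find the optimal value and all global minimizers.

(ii) Neither the stripe width nor the admissible range of parameters depends on the dimension or on the size of the domain. For $f=0$ there is no small parameter.

(iii) The proof uses neither the maximum principle for relaxed controls nor any regularity of the switching set. It is a lower bound valid for every control.

Statements of this kind are usually called crystallization results. Periodic minimizers of one-dimensional second order problems were found by Leizarowitz and Mizel [7]. Stripes were proved optimal for certain lattice models by Giuliani and Seiringer [6], and for isotropic nonlocal perimeter functionals near a critical regime by Daneri and Runa [4]. Recently Reggiani [15] proved the global minimality of lamellae for the Ohta–Kawasaki and Yukawa energies, and [2] extended this to all dimensions by a calibration. The energies in [2], [4], [15] contain the perimeter of the phases. Our cost has no such term: competitors may oscillate arbitrarily fast, and their states are restricted only by a pointwise differential inequality. We use no result from these papers.

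Our calibration combines a function of Modica's type [13] with the Bochner–Reilly identity [16]. Convexity of the domain enters as in [3]. The resulting lower bound has an error that is quadratic in $\Delta y+\operatorname{sign}y$ (for $f=0$). This error is too large: displacing a switching surface by $d$ costs about $d^2$, but produces an error of order $d$. We therefore calibrate a nearby function, obtained from the state by one proximal step for the energy of the unstable obstacle problem [14]. For this function the error can be absorbed, with constants independent of the dimension.

Section 2 states the results. Section 3 derives the lower bound, and Section 4 proves the main theorems. Two pointwise estimates are proved in the Appendix.

## 2. Formulation of the problem and the main results

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded domain with boundary $\Gamma$. Consider
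$$-\Delta y=f(y)+u\ \text{ in }\Omega,\qquad \partial_\nu y=g(y)\ \text{ on }\Gamma. \tag{1}$$
A pair $(y,u)$ is *admissible* if $u:\Omega\to[-1,1]$ is measurable and $y\in H^1(\Omega)\cap L^\infty(\Omega)$ is a weak solution of (1). Throughout, $A>0$, $B<0$, $C\le0$, and
$$J(y,u)=\int_\Omega(Ay^2+Byu+Cu^2)\,dx .$$

**(P)** Minimize $J$ over all admissible pairs.

We use two sets of assumptions.

**(S1)** $g=0$, and $f\in C^\infty(\mathbb R)$ is odd, with either $f\equiv0$ or $f'\le-r<0$.

**(S2)** $f,g\in C^1(\mathbb R)$, $f(0)=g(0)=0$, $f'\le-r<0$ and $g'\le0$.

We say that $\Omega$ is *of convex type* if it is a box, a smooth bounded convex domain, or a flat torus. On a torus the boundary condition is omitted.

A *profile of width $L$* is a function $Y\in C^1(\mathbb R)$ such that
$$-Y''=f(Y)+\operatorname{sign}Y,\qquad Y>0\text{ on }(0,L),\qquad Y(s+L)=-Y(s).$$
Its *stripes* are the pairs $y=Y(\mathbf n\cdot x+s_0)$, $u=\operatorname{sign}y$, with $|\mathbf n|=1$ and $s_0\in\mathbb R$.

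**Theorem 2.1.** *Assume (S1). There is $\alpha_0\ge0$, depending only on $f$, with the following property. If $A/|B|>\alpha_0$, there is a profile $Y$, depending only on $f$ and $A/|B|$, such that for every $n$, every $\Omega$ of convex type and every admissible pair,*
$$J(y,u)\ge j\,|\Omega|,\qquad j=\frac1L\int_0^L(AY^2+BY+C)\,ds. \tag{2}$$
*Equality holds if and only if $(y,u)$ is a stripe of $Y$.*

*In particular, let $\Omega=\prod_i(0,l_i)$, with $l_i\in L\mathbb N$ for some $i$. Then the solutions of (P) are exactly the pairs $y=\pm Y(x_i+L/2)$, $u=\operatorname{sign}y$, for such indices $i$.*

*If $f\equiv0$, then $\alpha_0=0$ and*
$$L=\sqrt{5|B|/A},\qquad Y(s)=\tfrac12s(L-s)\ \text{ on }[0,L],\qquad j=C-\frac{5B^2}{24A}.$$

**Corollary 2.2.** *Let $\Omega$ be of convex type, $y\in H^2(\Omega)$, $\partial_\nu y=0$ and $\Delta y\in L^\infty(\Omega)$. Then*
$$\|\nabla y\|_{L^2}^2\le\sqrt{5/6}\;|\Omega|^{1/2}\,\|y\|_{L^2}\,\|\Delta y\|_{L^\infty}.$$
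*The constant is attained on every box.*

The one-dimensional periodic inequality is known; see [1]. For a Landau inequality for the Laplacian in the uniform norm, see [17].

**Theorem 2.3.** *Assume (S2), and let $\Omega$ be any smooth bounded domain. Fix $B$ and $C$, and let $A\to\infty$. Then*
$$\inf J=\Big(C-\frac{5B^2}{24A}+o(A^{-1})\Big)|\Omega| .$$
*Suppose that $J(y_A,u_A)\le\inf J+o(A^{-1})$, and put $L=\sqrt{5|B|/A}$. For all $r_0,\iota_0>0$, the following holds for every $x_0\in\Omega$ outside a set whose measure tends to zero: there are a unit vector $\mathbf n$ and $s_0\in\mathbb R$ such that*
$$\int_{|x|<r_0}\big|u_A(x_0+Lx)-\operatorname{sign}\sin(\pi\,\mathbf n\cdot x+s_0)\big|\,dx\le\iota_0 .$$

**Remark 1.** Our control interval is symmetric and $f(0)=0$, whereas [11] assumes $f(0)>0$. We make no claim about asymmetric problems, or about small $A/|B|$ when $f\not\equiv0$. On domains that do not fit the stripes, we do not identify the exact minimizers.

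## 3. A lower bound for the rescaled cost

Put $\alpha=A/|B|$. Then
$$J=C|\Omega|+|C|\int_\Omega(1-u^2)+|B|\int_\Omega(\alpha y^2-yu). \tag{3}$$

In this section (S1) holds and $\Omega$ is of convex type. If $f\not\equiv0$, all states satisfy $|y|\le1/r$. We may therefore change $f$ outside $[-1/r,1/r]$ so that it is smooth, odd, nonincreasing and constant near $\pm\infty$. On a box, regularity and integration by parts are justified by even reflection to a torus. All states belong to $W^{2,p}(\Omega)$ for every $p<\infty$.

For $\mu>0$, replace $y(x)$, $u(x)$ and $\Omega$ by $\mu^{-1}y(\sqrt\mu\,x)$, $u(\sqrt\mu\,x)$ and $\Omega/\sqrt\mu$. The state equation becomes
$$-\Delta y+k(y)=u,\qquad \partial_\nu y=0,\qquad k(s)=-f(\mu s). \tag{4}$$
The mean value of $\alpha y^2-yu$ becomes $\mu E(y)/|\Omega|$, where
$$E(y)=\int_\Omega\big(W(y)-|\nabla y|^2\big),\qquad W(s)=as^2-sk(s),\qquad a=\alpha\mu .$$
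We write $c=1-k$ and fix
$$\varepsilon=\tfrac1{150},\qquad \beta_1(t)=\min\{t^2/2,\ t/4\},\qquad \beta=\tfrac1{20}+\beta_1 .$$

**Lemma 3.1.** *Let $y$ solve (4) with $|u|\le1$. There is $z\in\bigcap_{p<\infty}W^{2,p}(\Omega)$, with $\partial_\nu z=0$ and $z\neq0$ a.e., such that $\sigma=\operatorname{sign}z$ and $\eta=(z-y)/\varepsilon$ satisfy $|\eta|\le2$ and*
$$-\Delta z+k(z)=\sigma-\eta,\qquad \eta-\varepsilon\Delta\eta+k(z)-k(y)=\sigma-u. \tag{5}$$

*Proof.* Let $z$ minimize
$$\int_\Omega\Big(\tfrac12|\nabla z|^2+\int_0^zk+\frac{(z-y)^2}{2\varepsilon}-|z|\Big)$$
in $H^1(\Omega)$. Take any measurable $\sigma$ with $|\sigma|\le1$ and $\sigma z=|z|$. Then $z$ also minimizes the functional in which $|\cdot|$ is replaced by multiplication by $\sigma$. Thus the first equation in (5) holds for every such $\sigma$. This forces $|\{z=0\}|=0$, and elliptic regularity applies.

Subtracting (4) gives the second equation. Since $k(z)-k(y)$ has the sign of $\eta$, testing with $(\pm\eta-2)_+$ gives $|\eta|\le2$. ∎

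From now on,
$$t=|z|,\qquad P=|\nabla z|^2,\qquad \xi=\sigma\eta,\qquad\text{so that}\qquad \sigma\Delta z=\xi-c(t).$$
By *multipliers* we mean functions $\Phi(t,P)$, $\Psi(t,P)$, $q(t)$, defined for $t,P\ge0$, with the following properties.

- $\Phi$ is smooth and $\Phi(0,P)=0$.
- $\Psi=\omega(\lambda)\widetilde\Psi\ge0$, where $\lambda,\widetilde\Psi$ are smooth in $(t,P)$ and $\omega$ is Lipschitz and piecewise smooth. Moreover $G:=\Psi+2P\Psi_P>0$ for $P>0$.
- $q$ is $C^1$ and piecewise smooth, $q(0)=0$, and $q\ge2\beta_1+\min\{t,\frac1{10}\}$.

At corners either one-sided derivative may be used, since the gradient of a Sobolev function vanishes a.e. on each level set. Given a constant $e$, put
$$m=G+\Psi,\qquad Q=\Phi+2P\Phi_P,$$
$$S=W-P-e-cQ+P\Phi_t,\qquad N=2P\Phi_P+P\Psi_t-cm .$$
Quotients by $G$ are understood to be zero when $P=0$.

**Lemma 3.2.** *For any multipliers,*
$$E(z)-e|\Omega|\ge\int_\Omega\Big(S+Q\xi-\frac{(N+m\xi)^2}{4G}\Big). \tag{6}$$

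*Proof.* Let $X=\nabla^2z\,\nabla z-\Delta z\,\nabla z$. If $z$ is smooth and $\partial_\nu z=0$, then $\operatorname{div}X=|\nabla^2z|^2-(\Delta z)^2$, and $X\cdot\nu\le0$ on $\Gamma$ by convexity. Hence
$$\int_\Omega\big[\phi\,(|\nabla^2z|^2-(\Delta z)^2)+\nabla\phi\cdot X\big]\le0\qquad\text{for }0\le\phi\in W^{1,p}(\Omega), \tag{7}$$
where $p$ is large. Approximation by solutions of Neumann problems with smooth data extends (7) to our $z$. We take $\phi=\Psi(t,P)$.

Where $\nabla z\ne0$, put
$$H=\sigma\nabla^2z,\qquad \mathbf n=\nabla z/|\nabla z|,\qquad v=\operatorname{tr}H=\xi-c,\qquad h=v-H\mathbf n\cdot\mathbf n.$$
Let $H'$ be the block of $H$ on $\mathbf n^\perp$, and let $H''$ be the component of $H\mathbf n$ in $\mathbf n^\perp$. The integrand in (7) equals
$$Gh^2-(P\Psi_t+mv)h+m|H''|^2+\Psi|H'|^2 .$$
Since $\Phi(0,P)=0$, the field $\sigma\Phi\nabla z$ belongs to $W^{1,p}$. Its divergence has integral zero and equals $Qv+P\Phi_t-2P\Phi_Ph$.

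Add the two expressions, discard the terms in $H'$ and $H''$, and minimize over $h$. This gives
$$0\ge\int_\Omega\Big(Qv+P\Phi_t-\frac{(N+m\xi)^2}{4G}\Big).$$
The set $\{\nabla z=0\}$ contributes nothing, because $\nabla^2z=0$ a.e. there. Adding $E(z)-e|\Omega|$ to both sides proves (6). ∎

To return from $z$ to $y$, define
$$\ell=2c-W'+q''P-cq'-k'q,$$
$$R=W(t-\varepsilon\xi)-W(t)+\varepsilon\xi W'(t)-(q-\beta\xi)\big(k(t)-k(t-\varepsilon\xi)\big)+\varepsilon k'q\,\xi,$$
and
$$\begin{aligned}I(t,P,\xi)={}&S+(Q-q+\varepsilon\ell)\xi-\frac{(N+m\xi)^2}{4G}+R\\&+\Big[\beta-\varepsilon(2-q')-0.012P-\frac{|\xi-c|}{640}\Big]\xi^2-2\Big(\frac\xi{20}-t\Big)_+\Big(1-\frac54P\Big)_+ .\end{aligned}$$

**Lemma 3.3.** *For any multipliers, $E(y)-e|\Omega|\ge\int_\Omega I(t,P,\xi)$.*

*Proof.* We add three relations to (6). First, $y=z-\varepsilon\eta$ gives
$$E(y)-E(z)=\int_\Omega\big[W(t-\varepsilon\xi)-W(t)+2\varepsilon\xi(c-\xi)-\varepsilon^2|\nabla\eta|^2\big]. \tag{8}$$

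Next, test the second equation in (5) with $\sigma q(t)-\beta(t)\eta$. The control constraint gives $0\le1-\sigma u\le2$. Thus the resulting right-hand side is at least $-2\int(\beta\xi-q)_+$. Since $\xi\le2$, the lower bound on $q$ implies $(\beta\xi-q)_+\le(\xi/20-t)_+$. Integrating the term $\nabla(\sigma q)\cdot\nabla\eta$ by parts, we obtain
$$\begin{aligned}0\ge\int_\Omega\Big[&-q\xi+\beta\xi^2+\varepsilon\xi\big(q''P+q'(\xi-c)\big)+\varepsilon\beta|\nabla\eta|^2+\varepsilon\beta'\xi\,\nabla z\cdot\nabla\eta\\&-(q-\beta\xi)\big(k(t)-k(t-\varepsilon\xi)\big)-2(\xi/20-t)_+\Big].\end{aligned} \tag{9}$$

Finally, let
$$\Xi(z,\eta)=\frac54\,\sigma\Big[\frac{\xi^2}{800}-\Big(\frac\xi{20}-t\Big)_+^2\Big].$$
Both limits at $z=0$ equal $-\eta|\eta|/640$, so $\Xi$ is locally Lipschitz. Also $|\Xi|\le\xi^2/640$ and $|\Xi_\eta|\le|\xi|/320$. Integrating $\operatorname{div}(\Xi\nabla z)$ gives
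$$0=\int_\Omega\Big[\tfrac52(\xi/20-t)_+P+\Xi_\eta\,\nabla z\cdot\nabla\eta+\sigma\Xi\,(\xi-c)\Big]. \tag{10}$$

In the sum of (6), (8), (9) and (10), the terms containing $\nabla\eta$ are bounded below by
$$-\frac{(\varepsilon\beta'+1/320)^2}{4\varepsilon(\beta-\varepsilon)}\,P\xi^2 .$$
By Cauchy–Schwarz and $\beta'^2\le2\beta_1$, the fraction is at most
$$\frac{320^{-2}}{4\varepsilon(1/20-\varepsilon)}+\frac\varepsilon2<0.00846+0.00334<0.012 .$$
The remaining terms give $I$. ∎

The next two propositions provide the multipliers. Their proofs are in the Appendix. For $\lambda\ge0$ we use the notation
$$\delta=\lambda-1,\qquad D=\frac{\delta}{1+\lambda},\qquad \rho=\frac{|\delta|}{\sqrt{2(1+\lambda)}},\qquad \omega=\min\Big\{\frac4{(1+\lambda)^2},\frac1{\lambda^2}\Big\}.$$

**Proposition 1.** *Let $k=0$, $a=5/4$, $e=-1/6$ and $\lambda=P+2t$. Then*
$$\Phi=\tfrac56t+\tfrac14t^2+\tfrac13tD,\qquad \Psi=\frac{\omega P(P+6t)}{72},\qquad q=\tfrac76t-\tfrac5{12}t^2+\tfrac23\big(t-\tfrac12\big)_+^2$$
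*are multipliers. There is an absolute constant $c_0>0$ such that $I\ge c_0(1+t)(\rho^2+\xi^2)$ whenever $t,P\ge0$ and $|\xi|\le2$.*

For $k=0$, or for small $\mu$, the function $P_0(t)=1-2\int_0^tc$ has a unique zero $T$ in $[0,1]$. It is simple and close to $1/2$. Let $Y_\mu$ be the profile for (4) with $Y_\mu'^2=P_0(|Y_\mu|)$. Its maximum is $T$. When $k=0$ we denote it by $Y_0$; thus $Y_0(s)=s(2-s)/2$ on $[0,2]$.

**Proposition 2.** *For small $\mu>0$ there are $a=a_\mu$ and $e=e_\mu$, continuous in $\mu$ and tending to $5/4$ and $-1/6$, and there are multipliers such that*
$$I\ge\tfrac12c_0(\rho^2+\xi^2)\qquad(t,P\ge0,\ |\xi|\le2).$$
*Here $\rho=0$ exactly when $t\le T$ and $P=P_0(t)$. Moreover, there is a smooth $\Phi_0$ such that*
$$P_0\Phi_0'-c\,\Phi_0=e+P_0-W\ \text{ on }[0,T],\qquad\Phi_0(0)=0. \tag{11}$$

In the setting of Proposition 1, (11) holds with $\Phi_0=\frac56t+\frac14t^2$. In both settings, Lemma 3.3 yields
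$$E(y)\ge e|\Omega|+\frac{c_0}2\int_\Omega(\rho^2+\eta^2). \tag{12}$$

The last lemma identifies the functions for which the remainder vanishes.

**Lemma 3.4.** *Let $O\subset\mathbb R^n$ be open and connected, and let $y\in W^{2,p}_{\rm loc}(O)$ for all $p<\infty$. Suppose that $|y|\le T$, $|\nabla y|^2=P_0(|y|)$ and $-\Delta y+k(y)=\operatorname{sign}y$ a.e. Then $y=Y_\mu(\mathbf n\cdot x+s_0)$ for some unit vector $\mathbf n$ and some $s_0$.*

*Proof.* The set $\{|y|<T\}$ is nonempty because $c(T)\neq0$. On this set write $y=Y_\mu(d)$, using the increasing branch of $Y_\mu$ through zero. The two equations give $|\nabla d|=1$ and $\Delta d=0$. Thus $d$ is smooth, and $|\nabla^2d|^2=\frac12\Delta|\nabla d|^2=0$. So $d$ is locally affine, and $y$ agrees with a stripe on an open set.

The interior of the coincidence set is relatively closed in $O$. At a limit point with $|y|<T$, this follows because $d$ is locally affine. Near a limit point with $|y|=T$, both functions solve the same smooth semilinear equation, and unique continuation applies. Connectedness finishes the proof. ∎

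## 4. The proofs of the main results

*Proof of Theorem 2.1.* If $f\equiv0$, take $\mu=5/(4\alpha)$. Otherwise, $a_\mu/\mu$ is continuous and tends to infinity as $\mu\to0$. Hence every sufficiently large $\alpha$ equals $a_\mu/\mu$ for some $\mu$ covered by Proposition 2. We may also require $\mu T\le1/r$, so that the modification of $f$ does not affect the profile.

Put $Y(s)=\mu Y_\mu(s/\sqrt\mu)$. By (3) and (12),
$$J\ge(C+|B|\mu e)\,|\Omega| .$$
For a stripe $y$ of $Y_\mu$, (11) gives
$$\operatorname{div}\big(\operatorname{sign}(y)\,\Phi_0(|y|)\nabla y\big)=e+|\nabla y|^2-W(y).$$
Integration over a period shows that $C+|B|\mu e=j$, which proves (2). Integration over $\Omega$ shows that every admissible stripe gives equality.

Conversely, equality in (2) forces $\eta=\rho=0$ in (12). Then $y=z$, and (5) gives $u=\operatorname{sign}y$. Lemma 3.4 shows that $(y,u)$ is a stripe. On a torus, we apply the lemma to the periodic lift.

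Let $\Omega$ be a box. On a face orthogonal to the $i$-th axis, the Neumann condition for a stripe reads $\mathbf n_iY'(\mathbf n\cdot x+s_0)=0$. The zeros of $Y'$ form the set $L/2+L\mathbb Z$. Therefore $\mathbf n$ is parallel to an axis, and both faces orthogonal to it lie at extrema of $Y$. This gives the stated list.

For $f\equiv0$ we have $L=2\sqrt\mu$ and $e=-1/6$, which gives the explicit formulas. ∎

*Proof of Corollary 2.2.* We may assume $\|\Delta y\|_{L^\infty}=1$. Apply Theorem 2.1 with $f=0$, $B=-1$, $C=0$ and $u=-\Delta y$. For every $A>0$,
$$\int_\Omega|\nabla y|^2\le A\int_\Omega y^2+\frac{5|\Omega|}{24A}.$$
Now minimize over $A$. On a box, equality holds for the admissible stripe of width $l_1$. ∎

*Proof of Theorem 2.3.* Each control has a unique state, and $|y|\le1/r$. The state depends continuously on the control, from the weak star topology to $C(\overline\Omega)$. These are standard facts; see [11, Section 3]. Put $\mu=5|B|/(4A)$ and
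$$F(y,u)=\frac1\mu\int_\Omega\Big(\frac5{4\mu}y^2-yu\Big).$$
Every control is a weak star limit of controls with values $\pm1$. Hence (3) gives $\inf J=C|\Omega|+|B|\mu\inf F$.

*Step 1. Upper bound.* Let $\phi\in C_c^\infty(\Omega)$ satisfy $0\le\phi<1$. Put $y=\mu\phi\,Y_0(x_1/\sqrt\mu)$ and $u=-\Delta y-f(y)$. Then
$$u=\phi\operatorname{sign}Y_0(x_1/\sqrt\mu)+O(\sqrt\mu).$$
Since $g(0)=0$, the pair is admissible for small $\mu$. Averaging gives $F\to-\frac16\int\phi^2$. Consequently $\limsup\inf F\le-|\Omega|/6$.

*Step 2. Lower bound.* Let $(y,u)=(y_A,u_A)$ be almost optimal. By (3), $F(y,u)\le\inf F+o(1)<0$, so $\|y\|_{L^2}=O(\mu)$. As $\Delta y$ is bounded, $y\to0$ in $C^1_{\rm loc}(\Omega)$.

Fix $\iota>0$. Choose finitely many disjoint open cubes $\Omega_i\Subset\Omega$ and functions $\phi_i\in C_c^\infty(\Omega_i)$ with $0\le\phi_i\le1$. We arrange that $\phi_i=1$ on subcubes which together cover $\Omega$ up to measure $\iota$. Then
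$$\theta:=\max\big\{1,\max_i\|\Delta(\phi_iy)\|_{L^\infty}\big\}\to1,\qquad \int|\nabla(\phi_iy)|^2=\int\phi_i^2yu+O(\mu^2).$$
Also $\frac5{4\mu}y^2-yu\ge-\mu/5$ pointwise.

Apply (12), with $k=0$, to $y_i(x)=(\theta\mu)^{-1}(\phi_iy)(\sqrt\mu\,x)$ on $\Omega_i/\sqrt\mu$. Summing over $i$ gives
$$F(y,u)\ge-\frac{|\Omega|}6-\frac\iota5-o(1)+\frac{c_0}2\,\mu^{n/2}\sum_i\int_{\Omega_i/\sqrt\mu}(\rho_i^2+\eta_i^2). \tag{13}$$
Since $\iota$ is arbitrary, the formula for $\inf J$ follows.

*Step 3. Local structure.* Fix a ball $O$. Consider a sequence of functions $y,z,\eta$ as in Lemma 3.1, with $k=0$, defined on domains containing $O$, and suppose that $\int_O(\rho^2+\eta^2)\to0$. Then $z$ is bounded in $L^1(O)$ and $|\Delta z|\le3$. Along a subsequence, $z\to z_\infty$ in $C^1_{\rm loc}(O)$, and
$$|\nabla z_\infty|^2+2|z_\infty|=1 .$$
The zero set of $z_\infty$ is therefore null, and (5) gives $-\Delta z_\infty=\operatorname{sign}z_\infty$. By Lemma 3.4, $z_\infty$ is a stripe.

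Since $y-z\to0$ in $L^2(O)$, the controls $-\Delta y$ converge weakly to $\operatorname{sign}z_\infty$. They take values in $[-1,1]$, so they converge strongly in $L^1_{\rm loc}(O)$.

It follows that there is $\iota_1>0$, depending only on $n,r_0,\iota_0$, with the following property. If $\int(\rho_i^2+\eta_i^2)\le\iota_1$ on a ball of radius $2r_0+1$, then $-\Delta y_i$ is within $\iota_0/2$ of a stripe control in $L^1$ of the concentric ball of radius $2r_0$.

By Step 1, the last term of (13) is at most $\iota/5+o(1)$. Fubini's theorem and Chebyshev's inequality show that the centres violating this smallness condition have measure at most $K\iota/\iota_1+o(1)$ in the original variables. Here $K$ depends only on $n$ and $r_0$. On the chosen subcubes, $-\Delta y_i$ differs from the rescaled control $u$ by $o(1)$, uniformly. Recall that $L=2\sqrt\mu$, and let $\iota\to0$. ∎

## Appendix

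We prove Propositions 1 and 2. Decimals in inequalities are rounded in the safe direction.

*Proof of Proposition 1.*

*Step 1. Formulas.* The function $q-2\beta_1$ equals $\frac76t-\frac{17}{12}t^2$ for $t\le\frac12$, and $\frac14t^2+\frac16$ for $t\ge\frac12$. Hence
$$q-2\beta_1\ge1.02\min\{t,\tfrac1{10}\}. \tag{14}$$
We shall use the identities
$$\rho^2=\frac{D^2}{1-D},\qquad\delta=2D+2\rho^2,\qquad 2\,\frac{dD}{d\lambda}=(1-D)^2 .$$
Differentiation gives
$$S=(\tfrac13+t)\rho^2,\qquad N=\tfrac13\big((1-D)^2-\omega\big)Pt,\qquad R=\tfrac54\varepsilon^2\xi^2,$$
$$b:=Q-q=\tfrac13tD(1-D)+\tfrac23t^2D(2-D)-\tfrac23(t-\tfrac12)_+^2 .$$
Moreover $\ell=-\frac56\delta$ for $t<\frac12$, and $\ell=\frac12P-3(t-\frac12)$ for $t>\frac12$. Thus $|\ell|\le\frac32|\delta|$. Also $2-q'\le\frac56(1+t)$.

Put $\tau=2t/\lambda\in[0,1]$. Let $s=\lambda/(1+\lambda)$ if $\lambda<1$, and $s=1$ if $\lambda>1$. Then
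$$\Psi=\frac{\omega\lambda^2}{72}(1-\tau)(1+2\tau),\qquad m=\frac{\omega\lambda^2}{72}(1-\tau)\,m_1,$$
$$m_1=6(1+\tau)-4s(1-\tau)(1+2\tau).$$
We have $m_1-1-2\tau\ge1+8\tau^2$, with equality for $s=1$. Hence $G=m-\Psi>0$ for $P>0$, and our functions are multipliers.

Write
$$w:=\frac{m^2}{4G}=\frac{\omega\lambda^2}{288}\,Z,\qquad Z=\frac{(1-\tau)\,m_1^2}{m_1-1-2\tau}.$$
The function $Z$ is convex in $s\in[0,1]$. It is at most $15/2$ at $s=0$, and at most $9/2$ at $s=1$, because
$$15(5+4\tau)-72(1-\tau)(1+\tau)^2=3-12\tau+72\tau^2+72\tau^3>0,$$
$$9(1+8\tau^2)-8(1-\tau)(1+\tau+4\tau^2)^2=(1-4\tau)^2(1+8\tau^3).$$
Thus $w\le1/64$ for $\lambda>1$. For $\lambda<1$ we have $\omega\lambda^2=4s^2$ and $s\le\frac12$, and so
$$w\le\frac\lambda{48}\,s(1-s)(5-2s)\le\frac\lambda{48}\cdot\frac{65}{64}\le\frac\lambda{47}.$$

Next,
$$(1-\tfrac54P)_+\le(1-\tfrac54\lambda)_++\tfrac52t,\qquad 5t(\xi/20-t)_+\le\xi_+^2/320,$$
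and $\xi^2|\xi-1|/640+\xi_+^2/320\le3\xi^2/640$ for $|\xi|\le2$. Substituting $P=\lambda-2t$ in $I$, we obtain
$$\begin{aligned}I\ge{}&(\tfrac13+t)\rho^2-\frac{N^2}{4G}+\Big(b-\frac{mN}{2G}+\varepsilon\ell\Big)\xi-2\Big(\frac\xi{20}-t\Big)_+\Big(1-\frac54\lambda\Big)_+\\&+\big(0.0397+0.018t+\beta_1-0.012\lambda-w\big)\xi^2 .\end{aligned} \tag{15}$$

*Step 2. The region $\lambda\le1$.* Here $N=0$, $t\le\frac12$, $-1\le D\le0$ and $b\le0$. Using $2t\le(1+D)/(1-D)$ and $(3-D)^2\le9(1-D)$, we find
$$|b|\le\frac t3|D|\,\frac{3-D}{1-D}\le t\rho .$$
Put $d=1-\lambda$, so that $d\le2\rho$. The coefficient of $\xi^2$ in (15) is at least
$$\gamma=0.0064+0.033d+0.018t+\tfrac12t^2 .$$
There are three cases.

(a) Suppose $\xi\le0$. Then $b\xi\ge0$, and the only negative term is $\varepsilon\ell\xi\ge-\rho|\xi|/90$. We have $90^{-2}<\frac43\cdot0.0064$.

(b) Suppose $\xi>0$, and either $d\le\frac15$ or $t\ge\xi/20$. The only negative term is $b\xi\ge-t\rho\xi$. We have
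$$4(\tfrac13+t)\gamma-t^2\ge0.008+t\,(0.049-\tfrac13t+2t^2)\ge0.008 .$$

(c) Suppose $\xi>0$, $d>\frac15$ and $t<\xi/20$. Put $\kappa=(1-\frac54\lambda)/\rho$. The negative terms have total size at most $\rho\,[t\xi+2\kappa(\xi/20-t)]$. The bracket is affine in $t\in[0,\xi/20]$, so it is at most $\max\{1,\kappa\}\,\xi/10$. Now
$$\kappa\le\frac52-\frac1{2d}\le\min\Big\{2,\ \frac12+2d\Big\}.$$
If $\kappa\ge1$, this gives $\kappa^2\le\frac52\kappa-1\le\frac14+5d$. Hence $\max\{1,\kappa\}^2\le\frac14+5d$ in every case. Finally,
$$0.0075\,(\tfrac14+5d)<0.0064+0.033d\qquad(0\le d\le1).$$

In each case, (15) dominates a uniformly positive definite quadratic form in $(\rho,|\xi|)$.

*Step 3. The region $\lambda\ge1$.* Here $0\le D\le\rho$, and
$$G=\frac{(1-\tau)(1+8\tau^2)}{72},\qquad N=\frac{\tau(1-\tau)}6\,D(2+D).$$
We have $(1-D)(2+D)^2\le4$. Also $23\tau^2(1-\tau)\le1+8\tau^2$, since the difference has minimum $29/529$. Therefore
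$$\frac{N^2}{4G}=D^2(2+D)^2\,\frac{\tau^2(1-\tau)}{2(1+8\tau^2)}\le\frac2{23}\rho^2 .$$
Using $(1-\tau)(1+\tau+4\tau^2)\le1+8\tau^2$ and $\tau=2t(1-D)/(1+D)$, we also get
$$0\le\frac{mN}{2G}\le\frac23\,tD(1-D).$$

If $t\le\frac12$, then $\frac13tD(1-D)\le b\le\frac13t(1+4t)D$.

If $t\ge\frac12$, then $D\ge(2t-1)/(2t+1)$, so $t^2D\ge(t-\frac12)^2$ and $b\ge0$. Furthermore,
$$tD-b=\tfrac23\big(tD-t+\tfrac12\big)^2+\tfrac13tD^2\ge0 .$$

In both cases,
$$\Big|b-\frac{mN}{2G}\Big|\le b_1\rho,\qquad b_1=\min\{t,\ \tfrac13t(1+4t)\}.$$
Since $|\xi|\le2$ and $\delta\le2\rho+2\rho^2$,
$$0.012\,\delta\xi^2+\varepsilon|\ell\xi|\le0.034\,\delta|\xi|\le0.068\,\rho|\xi|+0.136\,\rho^2 .$$
Thus (15) yields
$$I\ge(0.11+t)\rho^2-(0.068+b_1)\rho|\xi|+(0.012+0.018t+\beta_1)\xi^2 .$$
Four times the determinant of this form is at least
$$0.0006+0.01t-0.001t^2+\tfrac{10}9t^3-\tfrac{16}9t^4\ge0.0006\qquad(t\le\tfrac12),$$
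and at least $0.07t^2$ for $t\ge\frac12$. Its diagonal entries are comparable to $1+t$. This proves the proposition. ∎

*Proof of Proposition 2.* The symbol $o(1)$ refers to $\mu\to0$, uniformly in $t,P\ge0$ and $|\xi|\le2$. Constants $K$ are independent of these variables and of $\mu$. We have $k^{(i)}=O(\mu^i)$ and $0\le k(t)\le K\min\{1,\mu t\}$.

*Step 1. Construction.* On $[0,1]$, put $\mathcal L\phi=P_0\phi'-c\phi$. In the variable $p=P_0(t)$, this is $-c\,(2p\phi_p+\phi)$. Thus, for smooth $h$, the equation $\mathcal L\phi=h$ has the smooth solution
$$\phi(p)=-\int_0^1(h/c)(ps^2)\,ds .$$
Use this formula to solve
$$\mathcal L\Phi_0=e+P_0-W,\qquad \mathcal L\Phi_1=1-\Phi_0'. \tag{16}$$
The values of $\Phi_0$ and $\Phi_1$ at $t=0$ are affine in $(a,e)$, with coefficients continuous in $\mu$. At $\mu=0$ they are
$$\tfrac2{15}a-e-\tfrac13\qquad\text{and}\qquad\tfrac4{15}a-\tfrac13 .$$
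For small $\mu$, there is therefore a unique pair $(a_\mu,e_\mu)$ for which both vanish. It is continuous in $\mu$ and tends to $(5/4,-1/6)$. Moreover $\Phi_0\to\frac56t+\frac14t^2$ and $\Phi_1\to t/6$, together with all derivatives. In particular, (11) holds.

Define on $[0,1]$
$$\hat t=\tfrac12(1-P_0),\qquad q_*=\Phi_0+2P_0\Phi_1,\qquad q=q_*+\tfrac23(t-T)_+^2,$$
and define $\psi$ by
$$\frac{P_0^2(3-2P_0)}{72}\,\psi(t)=\int_t^T2P_0\Phi_1 . \tag{17}$$
The right-hand side equals $p^2\int_0^1s\,(\Phi_1/c)(ps)\,ds$. Hence $\psi$ is smooth, and $\psi\to1$ in $C^1[0,1]$.

By (16), $q_*'=2-\Phi_0'-2c\Phi_1$. Differentiating this identity and the first equation in (16) gives
$$P_0q_*''-cq_*'-k'q_*=W'-2c. \tag{18}$$

Let $\chi$ be a smooth cutoff with $0\le\chi\le1$, equal to $1$ on $[0,\frac34]$ and to $0$ on $[1,\infty)$. Extend each of $\hat t,\Phi_0,\Phi_1,q$ to $[0,\infty)$ by taking $\chi$ times that function plus $1-\chi$ times its version for $\mu=0$. Then $\hat t\le t$ and $\hat t=(1+o(1))t$.

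A superscript $0$ will denote a quantity from Proposition 1, evaluated at $(\hat t,P,\xi)$. Put
$$\lambda=P+2\hat t,\qquad\Phi=\Phi_0+2\Phi_1D,\qquad\Psi=\Psi^0\,\big[1+\chi(2\lambda/3)(\psi(t)-1)\big].$$
The zero set of $\rho$ is as asserted. Since $\Psi^0\le3G^0\le3m^0$, we have $G=(1+o(1))G^0$ and $m=(1+o(1))m^0$. Together with (14), this shows that $\Phi,\Psi,q$ are multipliers for small $\mu$.

It remains to prove
$$I\ge I^0-o(1)(1+t)(\rho^2+\xi^2). \tag{19}$$
The last term of $I$ is at least that of $I^0$, because $\hat t\le t$. The square bracket multiplying $\xi^2$ changes by $o(1)(1+t)$. We estimate the other terms in two regions.

*Step 2. The region $\lambda\le9/8$.* No cutoff acts here, and $P=P_0+\delta$. From (16) and (18),
$$S=2\rho^2(2\Phi_1'+\Phi_0'-1),$$
$$Q-q_*=2\Phi_1D\,\big[1-D+2\hat t(2-D)\big],$$
$$\ell=q_*''\,\delta+\mathbf 1_{\{t>T\}}\big[\tfrac43P-\tfrac43c\,(t-T)-\tfrac23k'(t-T)^2\big].$$
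Also $(t-T)_+=(1+o(1))(\hat t-\frac12)_+\le K\rho$. Hence
$$S-S^0=o(1)\rho^2,\qquad Q-q-b^0=o(1)\rho,\qquad\ell-\ell^0=o(1)\rho .$$
Taylor's formula gives $R-R^0=o(1)\xi^2$.

Next,
$$N=2P\Phi_1\big((1-D)^2-\omega\big)+\omega P\Big[2\Phi_1-\frac{c\psi\hat t}3+\frac{\psi'P(P+6\hat t)}{72}\Big].$$
Differentiating (17) shows that the square bracket vanishes when $P$ is replaced by $P_0(t)$. It therefore equals $\psi'\delta\,(P+P_0+6\hat t)/72$. Thus $N-N^0=o(1)P\rho$.

In this region $G^0\ge P^2/K$, $m^0\le KP$ and $|N^0|\le KP\rho$. So the quotient $(N+m\xi)^2/(4G)$ changes by $o(1)(\rho^2+\xi^2)$. This proves (19) here.

*Step 3. The region $\lambda\ge9/8$.* Now $1+t\le K\lambda\le K^2\rho^2$. Errors of size $o(1)(1+t)\lambda$ are therefore allowed.

The functions $D$ and $\lambda\,dD/d\lambda$ are bounded. The functions $\hat t,\Phi_0,\Phi_1,q$ agree with their unperturbed versions for $t\ge1$. The jump of $q''$ occurs exactly at $\hat t=\frac12$. Using $q\le K(1+t)^2$ and the bounds on $k$, we obtain from the definitions
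$$Q-Q^0=o(1),\qquad q-q^0=o(1),$$
$$|S-S^0-kQ|+|\ell-\ell^0|+|R-R^0|=o(1)(1+t)\lambda .$$
Since $Q^0=q^0+b^0\ge0$ and $k\ge0$, we have $kQ\ge-o(1)$.

Finally, $G^0$ is comparable to $P/\lambda$, and
$$m^0+|N^0|\le KP/\lambda,\qquad|N-N^0|\le(o(1)+Kk)\,P/\lambda .$$
The quotient $(N+m\xi)^2/(4G)$ thus changes by at most $o(1)+K(k+k^2)=o(1)(1+t)$. This proves (19), and Proposition 1 completes the proof. ∎
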